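# Exact Values and Open Issues for Label-Free Coordination from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share no labels can still coordinate if their environment has an irregularity that all of them can find. In the *label-free coordination* (LFC) problem, other-play with tie-breaking exploits every such irregularity and is optimal. However, this result gives the learning algorithm an exact description of the environment. We ask what remains when the algorithm can only sample a simulator. We break all symmetries of a problem by zero-mean reward noise, and define its *learnable value* as the payoff that can then be guaranteed with finitely many samples. We show that this value is governed by the symmetry subgroups of prime-power order, up to a factor that we determine exactly. For the game with $k$ identical levers, it equals
$$1/\max\{(k+k_2)/2,\ \min\{k,2q\}\},$$
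where $k_2$ and $q$ are the largest power of two and the largest prime power dividing $k$. It is thus always below $2/k$, whereas an exact description yields $1$. If the levers are arranged around a wheel, the value is $1/\min\{k,2q\}$, which can be of order $1/\log k$. The proofs sharpen two results in equivariant topology to exact formulas.

## 1 Introduction

In zero-shot coordination (ZSC), agents are trained separately and must cooperate at test time (Hu et al., 2020). Treutlein et al. (2021) formalize this as the LFC problem, in which principals agree on a learning algorithm but receive independently relabeled copies of the environment. They prove that the optimal payoff is the best return of a policy that respects all symmetries of the environment. *Other-play* (OP) with tie-breaking attains it.

As an example, suppose that two agents each pull one of $k$ levers and receive a reward of $1$ if they pull the same one. The levers are symmetric, so the optimal payoff is $1/k$. Now give each lever its own distribution of zero-mean reward noise. No expected return changes, but the symmetries are gone, and the optimal payoff jumps to $1$. The tie-breaking function uses the noise distributions as labels.

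This solution reads off the distributions exactly, whereas a reinforcement learning algorithm only sees samples. If the distributions are well separated, enough samples let each principal tell all the levers apart. *Do enough samples also let the principals choose the same lever?* We answer this question in three steps.

First, we define the learnable value of a problem and express it in terms of equivariant maps (Section 4). Known topology then shows that the noise is useless in the worst case if the number of symmetries is a prime power.

Second, we show that in every problem, the subgroups of prime-power order determine the learnable value up to an explicit factor, and that this factor is optimal (Section 5).

Third, as our main result, we compute the learnable value of the $k$-lever game for every $k$ (Section 6). Sampling algorithms beat chance for most $k$, but never by a factor of two. We also compute it when an arbitrary finite group permutes the levers regularly. There the gain can be exponential.

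The main text contains the statements and the ideas behind them. All proofs are in the appendix, with the main result in Appendices E and F.

## 2 Related work

**Zero-shot coordination.** Anwar et al. (2024) give principals noisy copies of an environment, with a commonly known prior and noise model, and reduce this setting to ordinary ZSC. We assume no prior and allow the estimates to be arbitrarily accurate. Forkel et al. (2025) show that strong entropy regularization leads to policies that respect all symmetries. Our question is when one can reliably do better than such policies.

**Stability of learning.** The output distribution of a sampling algorithm depends continuously on the sampled distribution. Chase et al. (2023) and Dixon et al. (2023) use this to bound the probability that independent runs agree, and we take the idea from them. Dym et al. (2024) prove that continuous canonicalization is often impossible.

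**Equivariant topology.** Groups of prime-power order obstruct equivariant maps in ways that other groups do not (Conner & Floyd, 1959; Dror Farjoun & Zabrodsky, 1988). Our exact results concern the least $r$ such that every compact free $\Gamma$-space maps equivariantly to the distributions on a $\Gamma$-set $\Omega$ with support size at most $r$.

For $\Omega=\Gamma$, Knudsen & Weinberger (2024) call $r-1$ the analog category of $\Gamma$. They prove the lower bound in our Theorem 10 using the generalized Sullivan conjecture, a method we follow. They also bound $r$ by three times the order of the largest Sylow subgroup. We show that their lower bound is always attained.

For $\Gamma=S_k$ acting on $k$ points, Avvakumov & Kudrya (2021) prove $r\le k-1$ unless $k$ is a prime power or twice one. The best lower bound we know of is $\min\{k,2q\}$, obtained by restriction to a cyclic subgroup, and it can be logarithmic in $k$. Theorem 9 closes this gap.

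## 3 Background

**Dec-POMDPs.** Let $D$ be a finite-horizon Dec-POMDP with $N\ge2$ agents, finite sets $\mathcal S$ of states and $\mathcal A$ of joint actions, finitely many observations, and expected return $J$. Agents condition on their own actions and observations. An automorphism of $D$ is a relabeling of agents, states, actions and observations that preserves all probabilities and rewards.

We represent a local policy by its *realization plan* (von Stengel, 1996). This assigns to each local history ending in an action the product of the agent's action probabilities along it. Plans form a convex polytope, and $J$ is linear in each agent's plan. The group $\mathrm{Aut}(D)$ permutes the coordinates of joint plans and preserves $J$.

**LFC and other-play.** A labeling $f$ numbers the agents, states, actions and observations of $D$, producing a copy $f^*D$. In the LFC game, principal $i$ runs the learning algorithm $\sigma$ on a copy with an independent, uniformly random labeling. The output is translated back to $D$ and supplies the policy of agent $i$. We write $U^D(\sigma)$ for the expected return. Treutlein et al. (2021) show that its maximum is the optimal OP value, which is the maximum of $J$ over plans fixed by $\mathrm{Aut}(D)$.

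**Group actions.** A $G$-map is a continuous equivariant map, and $X^H$ is the set of points of $X$ fixed by $H$. We write $EG$ for the standard contractible free $G$-complex and $E_nG$ for its $n$-skeleton, which is finite. Every compact metric space with a free $G$-action has a $G$-map to some $E_nG$. We write $k_p$ for the largest power of the prime $p$ dividing $k$, and $q(k):=\max_p k_p$.

## 4 Formalism and analysis of OP

### 4.1 The learnable value

Let $G$ be the group of permutations of $\mathcal S\times\mathcal A$ induced by $\mathrm{Aut}(D)$. We call it the *symmetry group* of $D$. Reward noise cannot break automorphisms that act trivially on $\mathcal S\times\mathcal A$, so we let $\mathcal C$ be the convex set of joint plans fixed by those. In our examples, $\mathcal C$ contains all plans. For $H\le G$, put
$$v_H:=\max_{y\in\mathcal C^H}J(y).$$
Thus $v_G$ is the optimal OP value of $D$.

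**Definition 1 (Noisy versions).** A *noise profile* $x$ assigns to each $(s,a)\in\mathcal S\times\mathcal A$ a zero-mean distribution on a finite set $Z\subset\mathbb R$. The problem $D_x$ adds an independent draw from this distribution to each reward. A *test family* is a nonempty, compact, $G$-invariant set $\mathcal K$ of profiles with a common $Z$, none of which is fixed by any $g\ne1$.

Isomorphisms between noisy problems must preserve reward distributions. Hence the optimal OP value of each $D_x$ with $x\in\mathcal K$ is $v_1$, which in our examples is the self-play optimum. Compactness says that the symmetries are broken by a uniform margin.

**Definition 2 (Sampling algorithm).** A *sampling algorithm* for $\mathcal K$ is given the label sets of a relabeled $D_x$ with $x\in\mathcal K$. It may adaptively sample the initial, transition, observation and reward distributions at arguments of its choice, and it may use private randomness. It must halt almost surely and output a joint policy.

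**Definition 3 (Learnable value).** With $\sigma$ ranging over sampling algorithms for $\mathcal K$, let
$$v(D):=\inf_{\mathcal K}\ \sup_\sigma\ \min_{x\in\mathcal K}U^{D_x}(\sigma).$$

The algorithm may be tailored to $D$ and $\mathcal K$, and there is no bound on samples or computation. It may also contain any tie-breaking function or hard-coded seed.

**Proposition 4.** *For every test family, $\sup_\sigma\min_xU^{D_x}(\sigma)=\sup_h\min_xJ(h(x))$, where $h$ ranges over $G$-maps $\mathcal K\to\mathcal C$. Moreover,*
$$v(D)=\inf_n\ \sup_{G\text{-maps }h\colon E_nG\to\mathcal C}\ \min_{e\in E_nG}J(h(e)).$$

If $\mathcal K$ is a single orbit, the supremum is $v_1$. So each noisy problem can be solved from samples on its own. The difficulty lies in using one algorithm for a continuum of them.

### 4.2 When OP is optimal

Let $v_{\mathrm{Syl}}$ be the minimum of $v_P$ over subgroups $P\le G$ of prime-power order, including $P=1$.

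**Theorem 5.** *Every $D$ satisfies $v_G\le v(D)\le v_{\mathrm{Syl}}$. In particular, $v(D)=v_G$ if $|G|$ is a prime power. Every other finite group is the symmetry group of some $D$ with $v(D)>v_G$.*

This is the counterpart in our setting of a theorem of Dror Farjoun & Zabrodsky (1988). For instance, the two-stage lever game of Treutlein et al. (2021) has four symmetries. Noise raises its optimal OP value from $1/2$ to $2$, but its learnable value is $1/2$.

## 5 Improving on OP

An algorithm can improve on OP by moving continuously between plans that respect different Sylow subgroups. During a transition it randomizes between several plans, which costs payoff. The next result determines how many plans must be in use at once. Let $\ell\le\log_2|G|$ be the largest exponent in the prime factorization of $|G|$.

**Theorem 6.** *If $J\ge0$, then*
$$v(D)\ \ge\ \frac{v_{\mathrm{Syl}}}{\max\{3,\ell+1\}^{N-1}}.$$
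*For all $\ell\ge1$ and $N\ge2$, equality holds for some $D$ with $v_{\mathrm{Syl}}=1$.*

## 6 Lever games

**Definition 7 (Matching game).** Let $\Gamma$ be a permutation group on a finite set $\Omega$. A *matching game* for $(\Gamma,\Omega)$ has one round, in which each agent picks an element of $\Omega$. The expected reward is $1$ if all picks agree and $0$ otherwise. The symmetry group is $\Gamma$, or its product with the group of all agent permutations.

Let $\Delta_r(\Omega)$ be the space of distributions on $\Omega$ with support size at most $r$. Let $r(\Gamma,\Omega)$ be the least $r$ such that every $E_n\Gamma$ has a $\Gamma$-map to $\Delta_r(\Omega)$.

**Lemma 8.** *A matching game has learnable value $r(\Gamma,\Omega)^{1-N}$.*

The $k$-lever game is a two-agent matching game for $S_k$ acting on $[k]=\{1,\dots,k\}$.

**Theorem 9.** *For every $k\ge2$, the learnable value of the $k$-lever game is the reciprocal of*
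$$r(S_k,[k])=\max\Big\{\frac{k+k_2}{2},\ \min\{k,2q(k)\}\Big\}.$$

Here $v_{\mathrm{Syl}}=1/q(k)$, so no single Sylow subgroup explains the first term. It arises from the way in which the 2-subgroups of $S_k$ overlap.

For comparison, consider the *roulette game*. A wheel carries $k$ distinct positive prizes with mean $1$. Its rotation is the state, which is uniformly random and unobserved. Two agents each pick one of $k$ positions around the wheel, and if they agree, they win the prize at that position. The expected returns are those of the lever game. However, the only symmetries are rotations and the exchange of agents, so $\Gamma$ is cyclic.

**Theorem 10.** *Let a nontrivial finite group $\Gamma$ act on itself by translation. Then*
$$r(\Gamma,\Gamma)=\max_P\ |P|\cdot\min\{2,[N_\Gamma(P):P]\},$$
*where $P$ ranges over the nontrivial Sylow subgroups. In particular, the roulette game has learnable value $1/\min\{k,2q(k)\}$.*

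For $k=\mathrm{lcm}(1,\dots,n)$, this value is at least $1/(2n)\sim1/(2\ln k)$. Table 1 compares the two games.

*Table 1. Reciprocal of the coordination probability.*

| $k$ | 10 | 12 | 30 | 60 | 61 | 360 | 2520 |
|---|---|---|---|---|---|---|---|
| Either game, OP ignoring the noise | 10 | 12 | 30 | 60 | 61 | 360 | 2520 |
| Lever game, from samples | 10 | 8 | 16 | 32 | 61 | 184 | 1264 |
| Roulette game, from samples | 10 | 8 | 10 | 10 | 61 | 18 | 18 |
| Either game, exact description | 1 | 1 | 1 | 1 | 1 | 1 | 1 |

## 7 Open issues

Treutlein et al. (2021) argue that the LFC problem permits too much arbitrary tie-breaking. Our results show that much of the power to break ties by irrelevant details depends on exact descriptions. Yet restricting principals to samples does not remove all of it, as the roulette game shows.

The learnable value is a worst-case quantity. Our upper bounds give, for each algorithm, some noise profile on which it does poorly, and such profiles may be rare under a given prior. The bounds also do not cover principals who draw a shared random seed after the environment is fixed.

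Finally, our proofs are not quantitative. They bound neither the size of the noise alphabet in the hard families nor the number of samples that near-optimal algorithms use.

## 8 Conclusion and future work

We defined the learnable value of a Dec-POMDP, approximated it within an optimal factor in general, and computed it for the lever game and for all regular matching games. A natural next step is to find explicit and efficient algorithms that approach these values, beginning with the roulette game.

# Appendix

Appendix A reduces the learnable value to topology. Appendices B and C provide tools for excluding and constructing equivariant maps. Appendix D proves Theorems 5, 6 and 10, and Appendices E and F prove the two halves of Theorem 9.

We call a $G$-space *admissible* if it receives a $G$-map from every $E_nG$. Admissibility passes to subgroups. We will often use that $\Delta_r(\Omega)$, the $(r-1)$-skeleton of a simplex, is $(r-2)$-connected.

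## A Characterization of the learnable value

*Proof of Proposition 4.* Given $\sigma$, let $h(x)$ be the expected plan of its output on a randomly labeled copy of $D_x$, translated back to $D$. By independence and multilinearity, $U^{D_x}(\sigma)=J(h(x))$. For $g\in\mathrm{Aut}(D)$ we have $f^*D_{gx}=(fg)^*D_x$, and $f\mapsto fg$ permutes the labelings. Hence $h(gx)=gh(x)$, and in particular $h(x)\in\mathcal C$.

To see that $h$ is continuous, let $\phi$ be a $[0,1]$-valued function of the output. Its expectation is a sum, over finite transcripts, of nonnegative polynomials in $x$. It is therefore lower semicontinuous. The same holds for $1-\phi$, and the two expectations sum to $1$, so both are continuous.

Conversely, let $h\colon\mathcal K\to\mathcal C$ be a $G$-map. Assign the plan $f^*h(x)$ to the problem $f^*D_x$. This is well defined: if $f^*D_x=f'^*D_{x'}$, then comparing mean rewards shows that $g=f^{-1}f'$ is an automorphism of $D$, and $gx'=x$. The assignment is thus a uniformly continuous function on the compact set of relabeled problems. Let $\sigma$ estimate every distribution from $m$ samples, find a nearest problem in this set, and output a policy with the assigned plan. Its expected plan converges to $h$ uniformly as $m\to\infty$. This proves the first claim.

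For the second claim, every test family maps to some $E_nG$, so it suffices to map each $E_nG$ to a test family. The orbit space $(E_nG\times\mathcal S\times\mathcal A)/G$ is a finite complex. For large $Z$, it therefore has an embedding $\iota$ into the zero-mean distributions on $Z$. Put $x(e)_z:=\iota[e,z]$ for $z\in\mathcal S\times\mathcal A$. This is a $G$-map. If $g$ fixes $x(e)$, then $[e,g^{-1}z]=[e,z]$ for all $z$, so $g=1$ by freeness. Hence the image is a test family. ∎

*Proof of Lemma 8.* Write $r=r(\Gamma,\Omega)$. If all agents play $u\in\Delta_r(\Omega)$, the return is $\sum_au(a)^N\ge r^{1-N}$. The composites $E_nG\to E_n\Gamma\to\Delta_r(\Omega)$ thus give the lower bound.

If $v(D)>r^{1-N}$, then every $E_n\Gamma$ maps equivariantly to plans $(u_1,\dots,u_N)$ with return above $r^{1-N}$. Their average $u$ satisfies
$$r^{1-N}<\sum_a\prod_iu_i(a)\le\sum_au(a)^N\le(\max u)^{N-1}.$$
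So $\max u>1/r$, while the $r$th largest coordinate of $u$ is at most $1/r$. Subtract that coordinate from all coordinates, take positive parts, and normalize. This gives a $\Gamma$-map to $\Delta_{r-1}(\Omega)$, a contradiction. ∎

The next lemma supplies examples with a prescribed symmetry group.

**Lemma 11.** *Let $G$ act faithfully on a finite set $\Omega$ with $\Omega^G=\emptyset$, and let $R\colon\Omega^N\to\mathbb R$ be invariant. Then some one-round Dec-POMDP has expected rewards $R$ and symmetry group $G$.*

*Proof.* All orbits in $\Omega^N$ have at least two points, so a generic function $\rho$ with the same orbit averages as $R$ is injective. Take a uniformly random state $s\in G$ that never changes, trivial observations, and rewards $\rho(s^{-1}a)$. Then $G$ acts by automorphisms. An automorphism that fixes the state $1$ fixes all joint actions by injectivity, and then all states by faithfulness. So there are no others. ∎

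## B Obstructions to equivariant maps

We write $X\to X^\wedge_p$ for the natural $p$-completion of Bousfield & Kan (1972), identifying spaces with their singular complexes. It commutes with disjoint unions and preserves principal fibrations with connected fibres. For connected simple spaces of finite type, it tensors the homotopy groups with the $p$-adic integers $\mathbb Z_p$. It is a weak equivalence on connected simple spaces whose homotopy groups are finitely generated $\mathbb Z_p$-modules.

**Theorem 12 (Generalized Sullivan conjecture; Carlsson, 1991).** *For a finite $p$-group $P$ and a finite $P$-complex $X$, the natural map $(X^P)^\wedge_p\to\mathrm{Map}_P(EP,X^\wedge_p)$ is a weak equivalence.*

To apply this, we must pass from the skeleta of $EG$ to $EG$ itself.

**Lemma 13.** *An admissible, simply connected, finite $G$-complex $X$ receives a $G$-map from $EG$.*

*Proof.* Let $\mathcal T_n\neq\emptyset$ be the set of $G$-homotopy classes of maps $E_nG\to X$ that extend to $E_{n+1}G$. Two such maps that agree on $E_{n-1}G$ have a difference cocycle, and they are homotopic if it is a coboundary. So the fibres of $\mathcal T_n\to\mathcal T_{n-1}$ have at most $|H^n(G;\pi_nX)|<\infty$ elements. Since $|\mathcal T_0|=1$, all $\mathcal T_n$ are finite. König's lemma gives a compatible sequence, and homotopy extension turns it into a map on $EG$. ∎

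**Lemma 14.** *An admissible invariant subset $X$ of an orthogonal representation of a $p$-group $P$ has a fixed point.*

*Proof.* Otherwise, let $V$ be the orthogonal complement of the fixed vectors. Projecting and normalizing maps $X$ to the unit sphere of $V$, and hence to that of $V^3$. The latter is simply connected and has no fixed point, contradicting Lemma 13 and Theorem 12. ∎

The next lemma treats many $p$-subgroups at once.

**Lemma 15.** *Let $X$ be as in Lemma 13 and let $Q$ be a finite regular cell complex. Assign a $p$-subgroup $P_c\le G$ to each cell $c$, such that $P_{c'}\ge P_c$ whenever $c'$ is a face of $c$. Then there is an augmentation-preserving chain map $f\colon C_*(Q;\mathbb Q_p)\to C_*(X;\mathbb Q_p)$, from cellular to singular chains, with $f(c)$ supported in $X^{P_c}$.*

*Proof.* Consider diagrams of augmented chain complexes indexed by the face poset of $Q$. Call a diagram *solvable* if it receives an augmented chain map from the diagram $c\mapsto C_*(\bar c)$ of closed cells. The latter is a bounded complex of projective diagrams. So solvability passes forward along all maps and backward along objectwise quasi-isomorphisms.

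Write $X_c=X^{P_c}$, and let $LX_c$ be the simplicial set of affine $\mathbb Z_p$-combinations of its singular simplices. The components of $LX_c$ are simple, with homotopy groups $H_i(X_c;\mathbb Z_p)$. Lemma 13 and Theorem 12 thus give maps of diagrams
$$\mathrm{pt}\to\mathrm{Map}_{P_c}(EG,X^\wedge_p)\xleftarrow{\simeq}(X_c)^\wedge_p\to(LX_c)^\wedge_p\xleftarrow{\simeq}LX_c.$$
The chains of the first diagram are solvable, and hence so are those of the last. Finally, reading an affine combination of simplices as a chain gives a natural augmented map $C_*(LX_c)\to C_*(X_c)$. ∎

## C Existence of equivariant maps

We use obstruction theory over the orbit category, following Jackowski et al. (1992). We first recall the results that we need.

**Higher limits.** Let $\mathcal O_p$ be the category of $G$-sets $G/P$ with $P$ a $p$-subgroup. For a finite group $W$ and a $\mathbb Z_p[W]$-module $M$, there are groups $\Lambda^n(W;M)$, with long exact sequences in $M$, that have the following properties (Jackowski et al., 1992, Lemma 5.4 and Proposition 6.1).

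1. A contravariant functor $F$ from $\mathcal O_p$ to $\mathbb Z_p$-modules has $\lim^nF=0$ if $\Lambda^n(N_G(P)/P;F(G/P))=0$ for all $P$.
2. Suppose $K\trianglelefteq W$ acts trivially on $M$. Then $\Lambda^*(W;M)$ vanishes if $p$ divides $|K|$, and equals $\Lambda^*(W/K;M)$ otherwise.

A *radical chain* of length $n$ in $W$ is a sequence $1<P_1<\dots<P_n$ in which $P_i$ is the largest normal $p$-subgroup of $N_W(P_1)\cap\dots\cap N_W(P_i)$.

3. Let $M$ be finitely generated and $\Lambda^n(W;M)\neq0$, with $n\ge1$. Then there is a radical chain of length $n$ such that $\sum_{g\in P_n}g$ is nonzero on some simple subquotient of $M$.

For finite $\mathbb F_p[W]$-modules, Aschbacher et al. (2011, Lemma III.5.27) give a radical chain such that $M$ contains a copy of $\mathbb F_p[P_n]$. Property 3 follows because, by the long exact sequences and Nakayama's lemma, some simple subquotient also has $\Lambda^n\ne0$.

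**The lower central series tower** (Curtis, 1971; without base points, use the loop groupoid of Dwyer & Kan, 1984). A connected finite complex $Y$ maps naturally to a tower of principal fibrations $\dots\to Y_2\to Y_1\to Y_0\simeq\mathrm{pt}$. The $j$th fibre is connected and simple, with homotopy groups
$$M_{j,d}(Y)=\pi_{d-1}\mathrm{Lie}_j(A_Y),\qquad d\ge1.$$
Here $A_Y$ is a free simplicial abelian group with $\pi_iA_Y=H_{i+1}(Y)$, and $\mathrm{Lie}_j$ is the degree-$j$ part of the free Lie ring. The $M_{j,d}$ are finitely generated and are homotopy functors of the unbased space. They vanish if $Y$ is $d$-connected. If $Y$ is simply connected, the connectivity of $Y\to Y_j$ tends to infinity.

**Lemma 16.** *Let $X$ be a simply connected finite $G$-complex. For each prime $p$ dividing $|G|$ and each $p$-subgroup $P$, let $Y(P)\subseteq X^P$ be a nonempty connected subcomplex. Assume, for each $p$, that*

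- *$gY(P)=Y(gPg^{-1})$, and $Y(P')\subseteq Y(P)$ for $P\le P'$;*
- *$Y(1)$, which may depend on $p$, is simply connected;*
- *$\Lambda^{d+1}(N_G(P)/P;\,M_{j,d}(Y(P))\otimes\mathbb Z_p)=0$ for all $P$ and all $j,d\ge1$.*

*Then $X$ is admissible.*

*Proof.* Fix $p$, so that $Y$ is a contravariant functor on $\mathcal O_p$. The obstructions to lifting a point of $\operatorname{holim}(Y_{j-1})^\wedge_p$ to $\operatorname{holim}(Y_j)^\wedge_p$ lie in the groups $\lim^{d+1}(M_{j,d}(Y)\otimes\mathbb Z_p)$ (Wojtkowiak, 1987). These vanish by Property 1, so we can lift through the whole tower. Restricting to the object $G/1$, where the tower converges, gives a $G$-map $EG\to Y(1)^\wedge_p\to X^\wedge_p$.

It remains to lift the product of these maps along $X\to\prod_pX^\wedge_p$, where $p$ ranges over the primes dividing $|G|$. The homotopy fibre $F$ is connected and simple. For a finitely generated abelian group $A$, multiplication by $|G|$ is bijective on the kernel and cokernel of $A\to\prod_pA\otimes\mathbb Z_p$. It is therefore bijective on each $\pi_dF$, and the obstruction groups $H^{d+1}(G;\pi_dF)$ vanish. ∎

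## D General bounds and regular matching games

*Proof of Theorem 6.* The inequality is immediate if $G=1$. Otherwise let $c=\max\{3,\ell+1\}$ and $\Omega=\bigsqcup_pG/P_p$, with one Sylow subgroup $P_p$ for each prime dividing $|G|$. Let $X$ be the join of $c$ copies of $\Omega$.

For a $p$-subgroup $P$, the space $Y(P):=X^P$ is a join of $c$ nonempty sets, so it is $(c-2)$-connected. Thus $M_{j,d}(Y(P))\ne0$ requires $d+1\ge c>\ell$, and no chain of $p$-subgroups is that long. By Property 3 and Lemma 16, $X$ is admissible.

Choose a plan $y_p$ attaining $v_{P_p}$. Send $gP_p$ to $gy_p$ and extend affinely to a $G$-map $X\to\mathcal C$. By multilinearity and $J\ge0$, a convex combination of $c$ such plans with weights $t_i$ has return at least $\sum_it_i^Nv_{\mathrm{Syl}}\ge c^{1-N}v_{\mathrm{Syl}}$. Proposition 4 gives the inequality.

For equality, choose primes $p>\max\{2,\ell\}$ and $t\equiv1\pmod p$. Writing $C_n$ for the cyclic group, let $G=(C_t\rtimes C_p)^\ell$ with nonabelian factors. Let it act on $\Omega=C_t^\ell\sqcup C_p^\ell$, affinely on the first part and through its quotient on the second. Lemma 11 gives a matching game. Every Sylow subgroup fixes a point, so $v_{\mathrm{Syl}}=1$. By Lemma 8, it suffices to show $r(G,\Omega)\ge c$.

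First, suppose there is a $G$-map $E_2G\to\Delta_2(\Omega)$. Since $E_2G$ is simply connected, the map and the action lift to the universal cover, which is a tree. A finite group acting on a tree fixes a point. So $\Omega$ has an orbit of size at most $2$, which is false.

Second, let $\ell\ge3$ and suppose that $X=\Delta_\ell(\Omega)$ is admissible. We argue as in Lebesgue's covering theorem. In the $i$th factor of $G$, choose distinct subgroups $P_i^0,P_i^1$ of order $p$. They generate the factor, whose orbits have more than $\ell$ points. Their fixed sets in $X$ are therefore disjoint, and there is a continuous $\phi_i\colon X\to[0,1]$ equal to $\epsilon$ on the fixed set of $P_i^\epsilon$.

To a face of $Q=[0,1]^\ell$, assign the product of those $P_i^\epsilon$ for which coordinate $i$ equals $\epsilon$ on the face. Let $f$ be given by Lemma 15, and let $\phi=(\phi_i)_i$. Then $\phi_*f$ carries each face into itself. By the acyclic carrier theorem, it induces the identity of $H_\ell(Q,\partial Q)\ne0$. But it factors through $H_\ell(X,X')$, where $X'$ is the union of the $2\ell$ fixed sets. This group vanishes since $\dim X=\ell-1$, a contradiction. ∎

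*Proof of Theorem 5.* Constant maps give $v(D)\ge v_G$. If $v(D)>v_P$ for a $p$-subgroup $P$, then $\{y\in\mathcal C:J(y)>v_P\}$ is admissible and has no $P$-fixed point, contradicting Lemma 14.

If $|G|$ is not a prime power, take $\Omega$ and the admissible join $X$ from the start of the previous proof. The action on $\Omega$ is faithful, and $X^G=\emptyset$. Regard $X$ as a set of distributions on the disjoint union of $c$ copies of $\Omega$, and let $\bar u$ denote the $G$-average of $u$. By Lemma 11, there is a two-agent problem with symmetry group $G$ and $J(u,u')=\langle u-\bar u,u'-\bar u'\rangle$. It has $v_G=0$ and $v(D)\ge\min_{u\in X}\|u-\bar u\|^2>0$. ∎

*Proof of Theorem 10.* We recall the lower bound of Knudsen & Weinberger (2024). Lemma 14 gives $r(\Gamma,\Gamma)\ge|P|$. Suppose that $X=\Delta_{2|P|-1}(\Gamma)$ is admissible. The map from Lemma 13 is an $N_\Gamma(P)$-fixed point of $\mathrm{Map}_P(E\Gamma,X^\wedge_p)$. By Theorem 12, $N_\Gamma(P)$ then preserves a component of $X^P$. But $X^P$ is the discrete set of uniform distributions on cosets $Pg$, on which $N_\Gamma(P)/P$ acts freely. So $N_\Gamma(P)=P$.

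For the upper bound, let $r$ be the claimed value. We may assume that $|\Gamma|$ is not a prime power, so $r\ge3$. We apply Lemma 16 to $X=\Delta_r(\Gamma)$.

If $P$ has index $p^i>1$ in a Sylow subgroup, put $Y(P)=X^P$. Any $p^i$ cosets of $P$ span a face, so $Y(P)$ is $(p^i-2)$-connected. Hence $M_{j,d}(Y(P))\ne0$ requires $d+1\ge p^i>i$, whereas radical chains in $N_\Gamma(P)/P$ have length at most $i$.

If $P$ is Sylow, then $N_\Gamma(P)/P$ has no nontrivial $p$-subgroup, so we only need $Y(P)$ to be connected. When $N_\Gamma(P)\ne P$, take $Y(P)=X^P$, which is connected since $r\ge2|P|$. When $N_\Gamma(P)=P$, let $u$ be uniform on one such $P$ and put $Y(gPg^{-1})=\{gu\}$, which is well defined. ∎

## E More than half of the levers are needed

If $k$ is a prime power, Theorem 9 follows from Lemma 14 applied to a $k$-cycle. Assume from now on that it is not. Restricting to a $k$-cycle and using Theorem 10 gives $r(S_k,[k])\ge2q(k)$.

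**Proposition 17.** *The space $X=\Delta_r([k])$ with $r=(k+k_2)/2-1$ is not admissible for $S_k$.*

*Proof.* Suppose it is. Since $k\ge6$, we have $r\ge3$, so Lemma 15 applies. We turn the resulting chain map into a linear functional on a small algebra, and then show that this functional cannot exist. All coefficients are in $\mathbb Q_2$.

*Step 1: a complex of forests.* A *forest* $F$ is a collection of unordered perfect binary trees whose leaf sets partition $[k]$. Let $P_F$ be the product of the automorphism groups of its trees. This is a 2-group whose orbits are the leaf sets. A *pair* $m$ consists of two trees of equal height, and $F/m$ joins them under a new root, so $P_F\le P_{F/m}$.

Let $Q$ have a $d$-cube $(F,M)$ for every forest and every set $M=\{m_1,\dots,m_d\}$ of disjoint pairs. An ordering of $M$ orients it, and
$$\partial(F,M)=\sum_i(-1)^{i-1}\big[(F/m_i,M\setminus m_i)-(F,M\setminus m_i)\big].$$
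Assign $P_F$ to this cube, and take the chain map $f$ of Lemma 15.

Let $u_B$ be the uniform distribution on the leaves of a tree $B$. Then $X^{P_F}$ is the simplicial complex on the $u_B$ whose faces are the sets $S$ of trees with at most $r$ leaves in total. Its simplicial chains are spanned by the products $u_S=\bigwedge_{B\in S}u_B$ in the exterior algebra of $\mathbb Q_2^k$. Affine simplices with rational vertices, each lying in one face, map both to singular chains and, by taking the wedge of the vertices, to simplicial chains. Both maps are quasi-isomorphisms, natural in $F$. As in Lemma 15, we may therefore assume
$$f(F,M)=\sum_{|S|=|M|+1}f(F,M,S)\,u_S,$$
with $S$ ranging over faces. By averaging, we may also assume that $f$ is $S_k$-equivariant.

*Step 2: an algebra of configurations.* A *configuration* is a forest on any finite set, with a list $S$ of distinct *marked* trees and a list $M$ of disjoint pairs. Write it as a word $e_S\xi_M$ in anticommuting symbols $e_B$ and $\xi_m$. Its *size* is the number of leaves, its *weight* is the number of leaves in marked trees, and its *degree* is $|S|-|M|$.

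Let $\mathfrak A$ be the span of configurations up to isomorphism, with disjoint union as the product. It is the free graded-commutative algebra on the following generators, where $i\ge0$ is the height.

| Generator | Configuration | Size | Weight | Degree |
|---|---|---|---|---|
| $t_i$ | unmarked tree | $2^i$ | $0$ | $0$ |
| $x_i$ | marked tree | $2^i$ | $2^i$ | $1$ |
| $\theta_i$ | unmarked pair | $2^{i+1}$ | $0$ | $-1$ |
| $y_i$ | pair with one mark | $2^{i+1}$ | $2^i$ | $0$ |

A pair with two marks is zero, since swapping its trees changes the sign.

For $m=\{B,B'\}$, let $\mathrm{join}_m$ join the two trees and substitute $\frac12e_{B\cup B'}$ for both $e_B$ and $e_{B'}$. Define the odd derivation
$$\delta=\sum_Be_B-\sum_{m\in M}(\mathrm{join}_m-1)\frac{\partial}{\partial\xi_m},$$
where the first sum acts by left multiplication. On generators,
$$\delta t_i=x_i,\qquad\delta x_i=0,\qquad\delta\theta_i=2y_i+t_i^2-t_{i+1},\qquad\delta y_i=\tfrac12x_{i+1}-t_ix_i.$$
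Hence $\delta^2=0$, and $\delta$ preserves the ideal $I$ spanned by monomials of weight above $r$.

On configurations of size $k$ and degree $1$, define
$$\lambda(e_S\xi_M)=(-1)^{d(d+1)/2}f(F,M,S),\qquad d=|M|.$$
This is well defined by equivariance, and it vanishes on $I$.

Now take a configuration of size $k$ with $|S|=|M|=d$. Suppose $d\ge1$. Since $u_{B\cup B'}=(u_B+u_{B'})/2$, the number $\lambda(\delta(e_S\xi_M))$ is, up to sign, the coefficient of $u_S$ in $(\partial f-f\partial)(F,M)$. So it is $0$. If $d=0$, it is the augmentation of $f(F,\emptyset)$, which is $1$.

It therefore suffices to find $w\in\mathfrak A$ of size $k$ and degree $0$, with weight-zero part $t_0^k$, such that $\delta w\in I$. Then $\lambda(\delta w)$ equals both $1$ and $0$.

*Step 3: construction of $w$.* Put $\eta_0=0$ and
$$\eta_{i+1}=\theta_i+\eta_i(2t_i+\delta\eta_i),\qquad T_i=t_i+\delta\eta_i,\qquad Y_i=y_i-\eta_ix_i.$$
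Expanding $\delta\eta_{i+1}$ gives
$$T_0=t_0,\qquad T_{i+1}=T_i^2+2Y_i,\qquad\delta T_i=x_i.$$
Both $T_i$ and $Y_i$ have degree $0$. Their sizes are $2^i$ and $2^{i+1}$, and every term of $Y_i$ has weight at least $2^i$.

Write $k=2^bk'$ with $k'$ odd, and choose $a\ge b$ with $2^a>r$. We work in $(\mathfrak A/I)[t_0^{-1}]$, which contains $\mathfrak A/I$. Elements of positive weight are nilpotent there, so $T_b$ is invertible. By the recursion,
$$T_a=T_b^{2^{a-b}}(1+\zeta),$$
where $\zeta$ is a polynomial without constant term in the elements $Y_i/T_b^{2^{i+1-b}}$ for $b\le i<a$. Using the binomial series, which terminates, define
$$w=T_b^{k'}(1+\zeta)^{k/2^a}.$$

A monomial in these elements with denominator $T_b^{2j}$ has weight at least $2^bj$. It vanishes unless $2^bj\le r<2^b(k'+1)/2$, that is, unless $2j<k'$. So all denominators cancel, and $w$ lies in $\mathfrak A/I$. It has size $k$, degree $0$ and weight-zero part $t_0^k$.

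Finally, $w^{2^a}=T_a^k$ and $\delta T_a=x_a\in I$. Hence $2^aw^{2^a-1}\delta w=0$. As $w$ is invertible in the localization, $\delta w=0$ modulo $I$. ∎

## F The bound for the lever game is attained

### F.1 Radical chains in symmetric groups

A *base* of a permutation group is a set whose pointwise stabilizer is trivial. We show that a radical chain cannot be longer than a base of its last term.

A $p$-subgroup $R$ is *radical* if it is the largest normal $p$-subgroup of its normalizer. In that case, any $p$-group $R'\ge R$ that is normalized by the normalizer of $R$ equals $R$, since otherwise $N_{R'}(R)$ would be a larger normal $p$-subgroup. We call this the *closure property*. It shows that a radical subgroup of a direct product is the product of its projections. Inductively, so is every term of a radical chain. After deleting repetitions, the projections are radical chains whose lengths sum to at least the original length.

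We use two classifications.

- By the Borel–Tits theorem, a radical subgroup $U$ of $GL(V)$ over $\mathbb F_p$ consists of the maps acting trivially on the quotients of a flag $0=V_0<V_1<\dots<V_e=V$. Moreover, $N(U)/U=\prod_iGL(V_i/V_{i-1})$.
- By Alperin & Fong (1990), a transitive radical subgroup $T$ of a symmetric group is an iterated wreath product of regular groups $\mathbb F_p^{c_1},\dots,\mathbb F_p^{c_t}$. Moreover, $N(T)/T=\prod_iGL_{c_i}(p)$. Here $T$ contains the separate translations of its bottom blocks, which are copies of $\mathbb F_p^{c_1}$, and $GL_{c_1}(p)$ acts diagonally on these blocks.

Consider a product $W$ of *factors* $L\wr S_m$, where each $L$ is a product of groups $GL(V)$ over $\mathbb F_p$. Call the $m$ copies of $L$ *components*. A *marking* chooses a subspace $V'\le V$ of every space in every component. Let $H$ be the subgroup of the product of the components that fixes all these subspaces pointwise, and put
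$$\Phi=\#\text{components}-\#\text{factors}+\sum_V\min\{\dim V',\dim V-1\}.$$

**Lemma 18.** *A radical chain in $W$ with $P_n\cap H=1$ has length $n\le\Phi$.*

*Proof.* We induct on $n$, the case $n=0$ being trivial. Let $R=P_1$. By closure, $R$ is a product over its orbits on the components. Also by closure, it contains the group that the stabilizer of each component induces on that component. So, after conjugating the chain and the marking, $R$ acts on an orbit of $s$ components as $U\wr T$, with $U\le L$ and $T\le S_s$ transitive.

The normalizer of $U\wr T$ in $L\wr S_s$, modulo $U\wr T$, is $N_L(U)/U\times N_{S_s}(T)/T$, with the first factor acting diagonally. The group $W'=N_W(R)/R$ is a product of wreath products of these groups with symmetric groups. As it has no nontrivial normal $p$-subgroup, $U$ and $T$ are radical. Thus $W'$ has the same form as $W$, with one component per orbit and at least as many factors. We mark it orbit by orbit.

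Mark the spaces coming from $T$ entirely. If $s>1$, they contribute $\sum_i(c_i-1)\le s-2$ to the potential, while the number of components falls by $s-1$.

Next, take a space $V$ of $L$, with the flag $V_1<\dots<V_e$ given by $U$ and marked subspaces $V'_1,\dots,V'_s$ in the $s$ components. We have $V'_j+V_1=V$ for each $j$. Otherwise, a nonzero map $\psi\colon V/(V'_j+V_1)\to V_1$ would give a nontrivial element $1+\psi$ of $R\cap H$. The old contribution of these spaces is therefore
$$\sum_{j=1}^s\Big(\dim V/V_1+\min\{\dim(V'_j\cap V_1),\dim V_1-1\}\Big).$$
Mark $V_i/V_{i-1}$ entirely for $i\ge2$, and mark $\sum_j(V'_j\cap V_1)$ in $V_1$. The contribution falls by at least $e-1$.

Since $R\ne1$, somewhere $s>1$ or $e>1$. So the new potential is at most $\Phi-1$.

Let $H'\le W'$ belong to the new marking. Suppose $g\in GL(V_1)$ fixes the marked subspace. In component $j$, extend $g$ by the identity on $V'_j$. These extensions normalize $U$ and agree modulo $U$, so together they lift $g$ to $N_H(R)$. Thus $H'$ lies in the image of $N_H(R)$, and $(P_n/R)\cap H'=1$. The induction hypothesis, applied to the chain $P_i/R$, gives $n-1\le\Phi-1$. ∎

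**Lemma 19.** *If a radical chain in a symmetric group has length $n$ and $\Xi$ is a base of $P_n$, then $n\le|\Xi|$.*

*Proof.* We induct on the degree, and assume $n\ge1$. Let $\Omega_0$ be the fixed set of $P_1$. By closure, $P_1$ is a product of transitive groups $T$ on its other orbits, and these are radical. Hence $N(P_1)/P_1=\mathrm{Sym}(\Omega_0)\times W$, where $W$ is as above, with one component per nontrivial orbit. The chain $P_i/P_1$ has length $n-1$. By induction, its projection to $\mathrm{Sym}(\Omega_0)$ has length at most $|\Xi\cap\Omega_0|$.

Consider a nontrivial orbit with $\beta$ bottom blocks and $a$ points of $\Xi$. Every bottom block meets $\Xi$, so we can choose a point of $\Xi$ in each as its origin. The other points give $a-\beta$ vectors in $\mathbb F_p^{c_1}$. Mark their span, and mark the spaces $\mathbb F_p^{c_i}$ with $i\ge2$ entirely. Since $\sum_{i\ge2}(c_i-1)\le\beta-1$, this component contributes at most $1+(a-\beta)+(\beta-1)=a$. There is at least one factor, so $\Phi\le|\Xi\setminus\Omega_0|-1$.

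Every element of $H$ lifts to a permutation fixing $\Xi$, by acting linearly about the chosen origins. So Lemma 18 applies to the projection of the chain to $W$. Adding the two bounds gives $n-1\le|\Xi|-1$. ∎

### F.2 Vanishing of the obstructions

The following proposition completes the proof of Theorem 9.

**Proposition 20.** *If $k$ is not a prime power and $r_0=\max\{(k+k_2)/2,\,2q(k)\}$, then $X=\Delta_{r_0}([k])$ is admissible for $S_k$.*

*Proof.* We verify the assumptions of Lemma 16. Fix a prime $p\le k$, and let $r$ be the largest multiple of $k_p$ with $r\le r_0$. Then $r\ge3$ and
$$r\ge2k_p,\qquad r>k/p.\tag{1}$$
For $p=2$, the second inequality holds because $(k+k_2)/2$ is a multiple of $k_2$. For odd $p$, it holds because $\max\{2,\lfloor m/2\rfloor\}>m/3$ for $m=k/k_p$.

*Step 1: the complexes.* Let $P$ be a $p$-subgroup. Call an orbit of $P$ *small* if it has at most $k_p$ points. Small orbits exist, since $pk_p$ does not divide $k$. Let $Y=Y(P)$ consist of the $P$-invariant distributions supported on at most $r$ points, all in small orbits. Its vertices are the small orbits, and its faces are the sets of them with total size at most $r$. It is connected by (1), and $Y(1)=\Delta_r([k])$. The first two assumptions of Lemma 16 follow.

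Let $K$ be the kernel of the action of $N(P)/P$ on the small orbits. By Property 2, we may assume that $p$ does not divide $|K|$. Let $\Sigma\le S_k$ be the subgroup preserving each small orbit. Then $P$ is Sylow in $N_\Sigma(P)$, and hence in $\Sigma$. So $P$ is a product of Sylow subgroups of the symmetric groups that make up $\Sigma$. It follows that $N(P)$ induces the group $W=\prod_iS_{n_i}$ on the small orbits, where $n_i$ counts those of size $p^i$. By Property 2, it remains to show
$$\Lambda^{d+1}(W;M_{j,d}(Y)\otimes\mathbb Z_p)=0.$$

*Step 2: generators.* Collapse all faces of total size below $r$. This gives a $W$-map
$$Y\to Y':=\bigvee_\sigma S^{|\sigma|-1},$$
where $\sigma$ ranges over the faces of total size exactly $r$, and $|\sigma|$ is the number of vertices. The size of a smallest orbit divides $r$ and all orbit sizes, so the collapsed faces lie in its star. Collapsing the whole star is a homotopy equivalence, and it factors through $Y'$. Hence $M_{j,d}(Y)$ is a submodule of $M_{j,d}(Y')$.

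We may take $A_{Y'}=\bigoplus_\sigma A_\sigma$, where the only homotopy of $A_\sigma$ is a copy of $\mathbb Z$ in degree $|\sigma|-2$. The Hilton–Milnor decomposition (Curtis, 1971) writes the free Lie ring on this sum as a direct sum of free Lie rings on tensor products $A_{\sigma_1}\otimes\dots\otimes A_{\sigma_h}$, one for each basic bracket. Such a summand lies in the subring generated by its letters, and it has no homotopy below degree $\sum_l(|\sigma_l|-2)$. So $M_{j,d}(Y')$ is generated by classes that come from subwedges on faces $\sigma_1,\dots,\sigma_h$ with
$$\sum_{l=1}^h(|\sigma_l|-2)\le d-1.\tag{2}$$
Such a class is fixed by the subgroup $H\le W$ that fixes every vertex of these faces. Every simple subquotient of $M_{j,d}(Y)\otimes\mathbb Z_p$ is therefore a composition factor of one of the permutation modules $\mathbb F_p[W/H]$.

*Step 3: counting.* Suppose that $\Lambda^{d+1}\ne0$. By Property 3, there is a radical chain of length $d+1$ such that the sum of the elements of $P_{d+1}$ is nonzero on some $\mathbb F_p[W/H]$. So $P_{d+1}$ has a free orbit on $W/H$. After conjugation, the vertices of $\sigma_1,\dots,\sigma_h$ form a base of $P_{d+1}$.

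Let $a_i$ count the vertices of size $p^i$ in these faces, with multiplicity. Every $p$-subgroup of $S_{n_i}$ also has a base of size $\lfloor n_i/p\rfloor$, namely one point from each bottom block of a Sylow subgroup containing it. Applying Lemma 19 to each factor of $W$ gives
$$d+1\le\sum_i\min\{a_i,\lfloor n_i/p\rfloor\}.\tag{3}$$

On the other hand, $\sum_ip^ia_i=hr$, and $\sum_ip^in_i\le k<pr$ by (1). Since $p^i\le k_p$, we obtain
$$\sum_i\max\{0,a_i-\lfloor n_i/p\rfloor\}\ \ge\ \sum_i\frac{p^i}{k_p}\Big(a_i-\frac{n_i}p\Big)\ >\ \frac{(h-1)r}{k_p}\ \ge\ 2(h-1).$$
The right side of (3) is thus strictly less than $\sum_l|\sigma_l|-2(h-1)$, which is at most $d+1$ by (2). This contradiction proves the vanishing, and Lemma 16 shows that $X$ is admissible. ∎
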